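\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hX}{\widehat{X}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}

\title{Globally defined optimal low-rank dynamics for Lipschitz SDEs,\\ and a sharp error exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic dynamical low-rank approximation of Cao and Lu is optimal for the second moment as long as a Gram matrix stays invertible, which it need not do. For stochastic differential equations (SDEs) with globally Lipschitz coefficients, we construct low-rank dynamics that attain the same optimal value and exist globally whenever the Gram matrix is invertible at time zero. A variant that feeds the discarded noise back into the subspace is optimal under a trace constraint. Apart from the initial error, the drift residual and a term that can be made arbitrarily small, its strong error is of order $\eps^{2/3}$, where $\eps$ is the size of the noise discarded along the computed solution. The constant depends neither on the ambient dimension nor on the smallest eigenvalue of the Gram matrix. The exponent $2/3$ is sharp for this variant, and the original dynamics admits no such bound with any exponent.
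\end{abstract}

\section{Introduction}

Fokker--Planck and Lindblad equations in high dimension are commonly solved by sampling an SDE
\begin{equation}\label{sde}
\ud X_t=a(t,X_t)\ud t+b(t,X_t)\ud W_t .
\end{equation}
Here $X_t\in\F^n$ with $\F=\mathbb R$ or $\mathbb C$, and $W$ is a real $N$-dimensional Brownian motion. If the law of $X_t$ stays near a subspace of dimension $r\ll n$, one can save work by simulating $\hX_t=U(t)Y_t$ instead, where $U(t)$ is a deterministic $n\times r$ matrix with orthonormal columns and $Y_t\in\F^r$ is random.

Following the tangent space projection of Koch and Lubich \cite{KL}, Cao and Lu \cite{CL} chose the dynamics of $(U,Y)$ so that the derivative of $\E[\hX\hX^\dagger]$ is as close as possible to the one prescribed by \eqref{sde}. Their main theorem \cite[Theorem 1]{CL} identifies a minimizer in Hilbert--Schmidt norm within a class of diffusions. It is known as the stochastic dynamical low-rank (SDLR) method. The theorem assumes that the Gram matrix $C(t)=\E[Y_tY_t^\dagger]$ is invertible at \emph{every} time, which can fail even for constant coefficients (Section~\ref{ex1}). The accompanying error bound \cite[Theorem 3]{CL} needs a closure condition on second moments, verified there for linear equations and for unravelings of Lindblad equations. The minimization under a trace constraint is left unresolved in \cite[Section 5.3]{CL}. This leads to the following problem:
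\begin{quote}
Find an optimal low-rank dynamics, with or without the trace constraint, whose Gram matrix provably stays invertible. Bound its error for nonlinear SDEs without reference to the smallest eigenvalue of that matrix.
\end{quote}

Most later analysis concerns the dynamically orthogonal (DO) method \cite{SL}, whose basis equation ignores the noise and which is in general not optimal in the above sense. Kazashi, Nobile and Zoccolan proved its local well-posedness, and its global well-posedness under uniformly elliptic noise \cite{KNZ1}. Locally Lipschitz coefficients and long-time behaviour are treated in \cite{KNZ4,BWW}. The SDLR system is rederived in \cite{KNZ3}, which sketches its well-posedness and again offers uniform ellipticity as the condition for global existence. In \cite{KNZ2}, error bounds independent of the smallest eigenvalue of $C$ are proved for a discretization of the DO method. The authors report that they could not obtain such bounds for the discretization consistent with SDLR.

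We add two Brownian terms to the equation for $Y$. The first, of strength $\delta$, is balanced by a linear damping and cancels in the equation for the second moment. The second returns a fraction $\kappa$ of the discarded noise to the subspace. For globally Lipschitz coefficients, with no ellipticity assumption, we prove the following.
\begin{enumerate}[(i)]
\item The dynamics is optimal among all curves of rank-$r$ measures and in every unitarily invariant norm. For $\kappa=0$ there is no constraint, and the optimal value is that of \cite{CL}. For $\kappa=1$ it is optimal under the trace constraint (Theorem~\ref{main}(i)).
\item For every $\delta>0$, invertibility of $C(0)$ implies global existence and uniqueness. For $\delta=0$ and $\kappa>0$, a global solution exists even from a singular $C(0)$, if $b$ is continuous at time zero and the initial state and noise together span more than $r$ dimensions (Theorem~\ref{main}(ii), (iii)).
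\item For $\kappa>0$, discarded noise of size $\eps$ contributes at most a constant times $r^{2/3}\kappa^{-1/6}\eps^{2/3}$ to the strong error (Theorem~\ref{err}). The power of $\eps$ is sharp. For $\kappa=\delta=0$ the error can be of order one although both residuals along the solution are arbitrarily small (Section~\ref{examples}).
\end{enumerate}

Several ingredients have precedents. For Lindblad equations, the trace-restoring multiple of the projector in \eqref{defect} below is due to Le Bris and Rouchon \cite{LR}. Le Bris, Rouchon and Roussel \cite{LRR} realized it, for one particular unraveling, by a drift proportional to $C^{-1}Y$. We realize it by independent noise, and our estimates depend on this choice. The device resembles covariance inflation in ensemble filtering \cite{TMK}. Lemma~\ref{logdet} adapts the log-determinant argument of least squares theory \cite{LW}, and global existence uses a theorem of Bouleau and Hirsch \cite{BH}.

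Section~\ref{method} sets up the minimization problem, and Section~\ref{dynamics} introduces the dynamics and the main theorem. Section~\ref{analysis} contains the error analysis, Section~\ref{lindblad} the application to Lindblad equations, and Section~\ref{examples} three explicit examples. Section~\ref{outlook} lists what remains open. Singular initial data are treated in the appendix.

We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, $\|\xi\|=(\E|\xi|^2)^{1/2}$, and $\preceq$ for the order of Hermitian matrices.

\section{Stochastic dynamical low-rank approximation}\label{method}

\subsection{Problem setup}

Throughout, $a:[0,T]\times\F^n\to\F^n$ and $b:[0,T]\times\F^n\to\F^{n\times N}$ are Borel functions with
\begin{equation}\label{lip}
|a(t,x)-a(t,x')|+|b(t,x)-b(t,x')|\le L|x-x'|,\qquad |a(t,0)|+|b(t,0)|\le L .
\end{equation}
The initial values $X_0$ and $Y_0$ are square integrable and $\mathcal F_0$-measurable, and $U_0^\dagger U_0=\Id$. The letter $K$ denotes constants that depend only on $L$, $T$ and an upper bound for $\|Y_0\|$.

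Given $\hX=UY$ at time $t$, put $\hat a=a(t,\hX)$, $\hat b=b(t,\hX)$ and
\[
P=UU^\dagger,\quad Q=\Id-P,\quad C=\E[YY^\dagger],\quad \rho=UCU^\dagger,\quad B=\E[\hat b\hat b^\dagger].
\]
The size of the noise that points out of the subspace is
\[
\eps(t)=\|Q\hat b\|=(\tr QB)^{1/2}.
\]

\subsection{Tangent space projection}

By It\^o's formula, \eqref{sde} started from $\hX$ moves the second moment with velocity
\[
F=\E[\hat a\hX^\dagger+\hX\hat a^\dagger]+B .
\]
Since $Q\hX=0$, we have $QFQ=QBQ$.

Call a matrix $V$ \emph{admissible} if there are finite signed measures $\nu_s$, each supported on a subspace of dimension at most $r$, such that $\int xx^\dagger\ud\nu_s=\rho+sV+o(s)$ as $s\downarrow0$. The goal is to minimize the \emph{defect} $F-V$. The competitors need not come from a diffusion; jump processes, for instance, are allowed.

\begin{lemma}\label{tangent}
If $C$ is invertible and $V$ is admissible, then $QVQ=0$.
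\end{lemma}
\begin{proof}
Write $\int xx^\dagger\ud\nu_s$ in blocks with respect to $P$ and $Q$. For small $s$ the $PP$ block is invertible with bounded inverse, and the off-diagonal blocks are $O(s)$. The whole matrix has rank at most $r$, so the Schur complement vanishes. Hence the $QQ$ block is $O(s^2)$.
\end{proof}

\section{Optimal low-rank dynamics and their global existence}\label{dynamics}

Let $W'$ and $W''$ be standard $\F^r$-valued Brownian motions, normalized by $\E[W'_t(W'_t)^\dagger]=t\,\Id$ and circularly symmetric if $\F=\mathbb C$. We take $W,W',W''$ to be independent Brownian motions for the filtration $(\mathcal F_t)$. For $\kappa,\delta\in[0,1]$, consider
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\ud Y&=\Bigl(U^\dagger\hat a-\frac\delta2Y\Bigr)\ud t+U^\dagger\hat b\ud W+\sqrt{\lambda}\ud W'+(\delta C)^{1/2}\ud W'',
\qquad \lambda=\frac{\kappa\eps^2}{r},\\
\dot U&=Q\bigl(\E[\hat aY^\dagger]+BU\bigr)C^{-1}.
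\end{aligned}
\right.
\end{equation}
The case $\kappa=\delta=0$ is the SDLR system of \cite{CL}. A \emph{solution} on an interval is a pair satisfying \eqref{sys} such that $U$ is locally absolutely continuous with $U^\dagger U=\Id$, the process $Y$ is adapted and continuous (pathwise and in $L^2$), and $C(t)$ is invertible throughout the interval.

\begin{theorem}\label{main}
Assume \eqref{lip}, and let $\kappa,\delta\in[0,1]$.
\begin{enumerate}[(i)]
\item Along any solution, for almost every $t$,
\begin{equation}\label{defect}
F-\dot\rho=QBQ-\lambda P .
\end{equation}
For every unitarily invariant norm $\ui{\cdot}$ and every admissible $V$ with $\tr(F-V)=(1-\kappa)\eps^2$,
\[
\ui{F-V}\ge\ui{F-\dot\rho}.
\]
If $\kappa=0$, this holds for every admissible $V$, with no condition on the trace.

\item Suppose that $C(0)$ is invertible. If $\delta>0$, then \eqref{sys} has a unique solution on $[0,T]$ starting from $(U_0,Y_0)$. If $\delta=0$, it has a unique maximal solution, which is defined on $[0,T]$ unless $\lambda=0$ almost everywhere on its interval of existence.

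\item Let $\delta=0$ and $\kappa>0$, and let $C(0)$ be arbitrary. Suppose that $t\mapsto b(t,x)$ is continuous at $0$ for every $x$, and that $\rank(\rho(0)+B(0))>r$. Then there is a solution on $(0,T]$ with $\hX_t\to \hX_0:=U_0Y_0$ in $L^2$ as $t\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $\kappa=0$ and any $\delta>0$, the defect is exactly the minimum $QBQ$ found in \cite[Theorem 1]{CL}, and invertibility at positive times has become a conclusion. With $\kappa=1$, the condition in (i) is the trace constraint $\tr V=\tr F$. In trace norm the defect equals $(1+\kappa)\eps^2$, against an unconstrained minimum of $\eps^2$. Part (iii) allows a deterministic initial state.
\end{remark}

For part (ii) we use the following result of Bouleau and Hirsch \cite{BH}; see also \cite[Theorem 2.3.1]{Nu}.

\begin{lemma}[Bouleau--Hirsch]\label{bh}
Let $\xi$ solve $\ud\xi=f(t,\xi)\ud t+g(t,\xi)\ud W$ in $\mathbb R^m$ from a deterministic point. Assume that $f$ and $g$ are Borel, Lipschitz in space uniformly in $t$, and of linear growth. Let $S$ be the infimum of the times $t$ for which $\{s\le t:\det (gg^\top)(s,\xi_s)\neq0\}$ has positive Lebesgue measure. Then the law of $\xi_t$, restricted to $\{S<t\}$, is absolutely continuous.
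\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}(i), (ii)]
(i) In It\^o's formula for $YY^\dagger$, the two terms containing $\delta$ contribute $-\delta C$ and $\delta C$. Hence
\begin{equation}\label{Cdot}
\dot C=U^\dagger FU+\lambda\,\Id .
\end{equation}
The second equation of \eqref{sys} gives $\dot UCU^\dagger=QFP$. Therefore
\[
\dot\rho=QFP+PFQ+PFP+\lambda P=F-QBQ+\lambda P,
\]
which is \eqref{defect}. In particular $\tr(F-\dot\rho)=(1-\kappa)\eps^2$. The laws of $\hX_{t+s}$ show that $\dot\rho$ is itself admissible.

Let $V$ be admissible and put $D=F-V$. By Lemma~\ref{tangent}, $QDQ=QBQ$. Thus $\ui D\ge\ui{QBQ}$, which settles the case $\kappa=0$. Next, average $\Theta D\Theta^\dagger$ with Haar measure over the unitary (or orthogonal) matrices $\Theta$ that act as the identity on the range of $Q$. The average is $QBQ+r^{-1}\tr(PD)P$, and by convexity its norm is at most $\ui D$. The trace condition gives $\tr(PD)=-\kappa\eps^2$, so the average equals $QBQ-\lambda P$.

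(ii) For an arbitrary $n\times r$ matrix $U$, keep the definitions $Q=\Id-UU^\dagger$ and $\sqrt\lambda=(\kappa/r)^{1/2}\|Q\hat b\|$. Consider a bounded set of pairs $(U,Y)\in\F^{n\times r}\times L^2$ on which $C\succeq\sigma^2\Id$. On it, every coefficient of \eqref{sys} is bounded and Lipschitz, as a map into matrices or into $L^2$, uniformly in $t$. Picard iteration therefore gives a unique local solution. The matrix $H=U^\dagger U-\Id$ satisfies a homogeneous linear equation, because $U^\dagger Q=-HU^\dagger$. So $H$ remains zero.

Taking the trace in \eqref{Cdot} gives $\frac{\mathrm d}{\mathrm dt}\|Y\|^2\le2\|Y\|\|\hat a\|+\|\hat b\|^2$. By \eqref{lip} and Gr\"onwall's inequality,
\begin{equation}\label{mom}
\|Y_t\|+\|\hat a\|+\|\hat b\|\le K .
\end{equation}

Suppose that the maximal solution is defined only on $[0,T_*)$, with $T_*\le T$. Regard $U$, $\lambda$ and $C$ as given bounded functions of time, and put
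\[
\alpha(t,y)=U(t)^\dagger a(t,U(t)y)-\tfrac\delta2y,\qquad \beta(t,y)=U(t)^\dagger b(t,U(t)y).
\]
Then $Y$ solves the ordinary SDE
\begin{equation}\label{frozen}
\ud Y=\alpha(t,Y)\ud t+\beta(t,Y)\ud W+\sqrt{\lambda(t)}\ud W'+(\delta C(t))^{1/2}\ud W''.
\end{equation}
Its coefficients are Lipschitz with constant $L_1=L+1$, however fast $U$ rotates. Hence $Y$ extends continuously in $L^2$ to $T_*$.

If $\delta>0$, the diffusion matrix of \eqref{frozen} in real coordinates is nondegenerate at every $t<T_*$. If $\int_0^{T_*}\lambda>0$, it is nondegenerate on a deterministic set of times of positive measure. In either case Lemma~\ref{bh}, applied conditionally on $Y_0$, shows that $Y_{T_*}$ has a density. So $C(T_*)$ is invertible, and $C^{-1}$ and $\dot U$ are bounded on $[0,T_*)$. The solution then extends to $T_*$, contradicting maximality.
\end{proof}

Part (iii) needs the estimates of the next section and is proved in Appendix~\ref{app}.

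\section{Error analysis}\label{analysis}

Define
\[
R=Q\hat a-Q\,\E[\hat aY^\dagger]C^{-1}Y,\qquad Z=QBUC^{-1}Y .
\]
The drift residual $R$ is the part of $Q\hat a$ that is orthogonal in $L^2$ to the components of $Y$, so $\|R\|\le\|\hat a\|$. The term $Z$ is the It\^o correction that distinguishes SDLR from the DO method. By \eqref{sys},
\begin{equation}\label{amb}
\ud\hX=\bigl(\hat a-R+Z-\tfrac\delta2\hX\bigr)\ud t+P\hat b\ud W+\sqrt\lambda\,U\ud W'+U(\delta C)^{1/2}\ud W''.
\end{equation}
The difficulty is that $\|Z\|$ can be as large as $\eps/\sigma$, where $\sigma^2$ is the smallest eigenvalue of $C$.

\subsection{Control of the It\^o correction}

In this subsection we fix a solution, and all times lie in its interval of existence. The first lemma shows that the dynamics cannot quickly undo the injected noise.

\begin{lemma}\label{floor}
Let $\tau_0=1/(4L_1^2)$. If $s\le t\le s+\tau_0$, then $C(t)\succeq\frac14\bigl(\int_s^t\lambda\bigr)\Id$.
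\end{lemma}
\begin{proof}
Put $\ell=\int_s^t\lambda$, which we may assume is positive. Fix a unit vector $v\in\F^r$ and let $\zeta_u=\int_s^u\sqrt\lambda\,v^\dagger\ud W'$. Let $\widetilde Y$ solve \eqref{frozen} on $[s,t]$ with $\widetilde Y_s=Y_s$ and with $W'$ replaced by $(\Id-vv^\dagger)W'$. Then $\widetilde Y$ is independent of $\zeta$. By It\^o's formula,
\[
\frac{\mathrm d}{\mathrm du}\|Y_u-\widetilde Y_u\|^2\le3L_1^2\|Y_u-\widetilde Y_u\|^2+\lambda(u),
\]
so $\|Y_u-\widetilde Y_u\|^2\le e^{3/4}\ell\le4\ell$ on $[s,t]$. Independence gives $\E[v^\dagger\alpha(u,\widetilde Y_u)\bar\zeta_u]=0$. The product rule therefore yields
\[
\E[v^\dagger Y_t\,\bar\zeta_t]=\ell+\int_s^t\E\bigl[v^\dagger\bigl(\alpha(u,Y_u)-\alpha(u,\widetilde Y_u)\bigr)\bar\zeta_u\bigr]\ud u .
\]
The integral has modulus at most $\tau_0L_1\cdot2\sqrt\ell\cdot\sqrt\ell\le\ell/2$. Since $\|\zeta_t\|^2=\ell$, the Cauchy--Schwarz inequality gives $v^\dagger C(t)v\ge\ell/4$.
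\end{proof}

Let $\Sigma=U^\dagger BU+\lambda\,\Id+\delta C$ be the mean diffusion matrix of $Y$. By \eqref{mom}, $\tr\Sigma\le K$. The next lemma shows that, over a time $\tau$, a Lipschitz drift can cancel noise only of amplitude $O(\tau^{3/2})$. This is the origin of the exponent $2/3$.

\begin{lemma}\label{window}
For $s\le t$,
\[
\int_s^t\Sigma(u)\ud u\preceq2C(t)+K(t-s)^3\,\Id .
\]
\end{lemma}
\begin{proof}
Write $\E_s$ for conditional expectation given $\mathcal F_s$. Let $M_u$ be the sum of the stochastic integrals in \eqref{frozen} over $[s,u]$. Then
\[
Y_u-\E_sY_u=M_u+\Delta_u,\qquad \Delta_u=\int_s^u\bigl(\alpha(w,Y_w)-\E_s\alpha(w,Y_w)\bigr)\ud w .
\]
Conditional expectation is an orthogonal projection, so
\[
\|\alpha(w,Y_w)-\E_s\alpha(w,Y_w)\|\le\|\alpha(w,Y_w)-\alpha(w,\E_sY_w)\|\le L_1\|Y_w-\E_sY_w\| .
\]
For $u\le t$ we have $\|M_u\|\le K(t-s)^{1/2}$. Gr\"onwall's inequality gives $\|Y_u-\E_sY_u\|\le K(t-s)^{1/2}$, and hence $\|\Delta_t\|\le K(t-s)^{3/2}$. For a unit vector $v$,
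\[
\int_s^tv^\dagger\Sigma v\ud u=\|v^\dagger M_t\|^2\le2\|v^\dagger(Y_t-\E_sY_t)\|^2+2\|\Delta_t\|^2\le2v^\dagger C(t)v+K(t-s)^3 .\qedhere
\]
\end{proof}

\begin{lemma}\label{logdet}
If $C\succeq\sigma^2\Id$ on $J=[t_0,t_1]$ for some $\sigma>0$, then $\int_J\tr(C^{-1}\Sigma)\ud t\le Kr\sigma^{-2/3}$.
\end{lemma}
\begin{proof}
Put $\tau=\sigma^{2/3}$ and
\[
S(t)=\sigma^2\Id+\int_{t_0}^te^{-(t-u)/\tau}\Sigma(u)\ud u .
\]
By Fubini's theorem and Lemma~\ref{window},
\[
S(t)-\sigma^2\Id=\int_0^\infty\frac{e^{-w/\tau}}{\tau}\int_{\max(t_0,t-w)}^t\Sigma(u)\ud u\ud w\preceq2C(t)+6K\tau^3\,\Id .
\]
Since $\tau^3\Id=\sigma^2\Id\preceq C(t)$, it follows that $S\preceq KC$, and so $C^{-1}\preceq KS^{-1}$. From $\dot S=\Sigma-(S-\sigma^2\Id)/\tau$ we obtain
\[
\tr(S^{-1}\Sigma)\le\frac{\mathrm d}{\mathrm dt}\log\det S+\frac r\tau .
\]
Now $S(t_0)=\sigma^2\Id$ and $S(t_1)\preceq(\sigma^2+K\tau)\Id$. Thus
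\[
\int_J\tr(S^{-1}\Sigma)\ud t\le r\log(1+K\sigma^{-4/3})+rT\sigma^{-2/3}.
\]
The inequality $\log(1+x)\le\sqrt x$ completes the proof.
\end{proof}

\begin{lemma}\label{Zbound}
If $\kappa>0$, then for $s\le t$,
\[
\int_s^t\|Z_u\|\ud u\le Kr^{2/3}\kappa^{-1/6}\Bigl(\int_s^t\eps(u)^2\ud u\Bigr)^{1/3}.
\]
\end{lemma}
\begin{proof}
First note that
\begin{equation}\label{CS}
\|Z\|^2=|QBUC^{-1/2}|^2\le|QB^{1/2}|^2\,|B^{1/2}UC^{-1/2}|^2\le\eps^2\tr(C^{-1}\Sigma).
\end{equation}
We can split $[s,t]$ into at most $1+T/\tau_0$ intervals of length at most $\tau_0$, so we may assume that $t-s\le\tau_0$. Put $\eta_*=\int_s^t\eps^2$. If $\eta_*=0$, then $Z=0$ almost everywhere by \eqref{CS}.

Otherwise, for $k\ge0$ let $t_k$ be the first time $u$ at which $\int_s^u\eps^2=2^{-k}\eta_*$, and let $J_k=[t_{k+1},t_k]$. Outside $\bigcup_kJ_k$, both $\eps$ and $Z$ vanish almost everywhere. On $J_k$, Lemma~\ref{floor} gives $C\succeq\sigma_k^2\Id$ with $\sigma_k^2=2^{-k-3}\kappa\eta_*/r$. By \eqref{CS}, the Cauchy--Schwarz inequality and Lemma~\ref{logdet},
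\[
\int_{J_k}\|Z\|\ud u\le(2^{-k}\eta_*)^{1/2}\bigl(Kr\sigma_k^{-2/3}\bigr)^{1/2}\le Kr^{2/3}\kappa^{-1/6}(2^{-k}\eta_*)^{1/3}.
\]
Summing over $k$ proves the claim.
\end{proof}

\subsection{Error bound}

\begin{theorem}\label{err}
Assume \eqref{lip}, $\kappa\in(0,1]$ and $\delta\in[0,1]$. Let $(U,Y)$ be a solution on $(0,T]$ with $\hX_t\to\hX_0=U_0Y_0$ in $L^2$ as $t\downarrow0$. Put $\eta=\int_0^T\eps(t)^2\ud t$. Then
\begin{equation}\label{bound}
\Bigl\|\sup_{0<t\le T}|X_t-\hX_t|\Bigr\|\le K\Bigl(\|X_0-\hX_0\|+\int_0^T\|R_t\|\ud t+\sqrt\delta+r^{2/3}\kappa^{-1/6}\eta^{1/3}\Bigr).
\end{equation}
The constant $K$ depends only on $L$, $T$ and an upper bound for $\|Y_0\|$.
\end{theorem}

\begin{proof}
The bound \eqref{mom} holds on $(0,T]$, since $\|Y_s\|\to\|Y_0\|$ as $s\downarrow0$. Subtracting \eqref{amb} from \eqref{sde}, we find for $e=X-\hX$ that
\begin{align*}
\ud e={}&\bigl(a(t,X)-\hat a+R-Z+\tfrac\delta2\hX\bigr)\ud t+\bigl(b(t,X)-\hat b+Q\hat b\bigr)\ud W\\
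&-\sqrt\lambda\,U\ud W'-U(\delta C)^{1/2}\ud W''.
\end{align*}
Fix $s>0$ and let $\varphi(t)=\E\sup_{s\le u\le t}|e_u|^2$, which is finite. We have $r\lambda\le\eps^2$ and $\tr C\le K$. The inequalities of Minkowski and Doob, together with \eqref{lip}, give
\[
\varphi(t)\le K\Bigl[\|e_s\|^2+\Bigl(\int_s^T(\|R\|+\|Z\|)\ud u\Bigr)^2+\delta+\eta+\int_s^t\varphi(u)\ud u\Bigr].
\]
Apply Gr\"onwall's inequality and Lemma~\ref{Zbound}. Since $\eta\le K$ by \eqref{mom}, we have $\eta^{1/2}\le K\eta^{1/3}$. Letting $s\downarrow0$ proves \eqref{bound}.
\end{proof}

\begin{remark}
The residuals $R$ and $\eps$ are evaluated only along the computed solution, so they can be monitored during a simulation. The left side of \eqref{bound} dominates the $2$-Wasserstein distance between the laws of $X_t$ and $\hX_t$. It therefore controls every Lipschitz test function, with no closure condition. At full rank $r=n$ we have $R=0$ and $\eta=0$, and the SDE is recovered up to $K\sqrt\delta$.
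\end{remark}

\begin{remark}
For the DO method the term $Z$ is absent, and on its interval of existence the same Gr\"onwall argument gives the better power $\eta^{1/2}$. Its second-moment defect, however, contains $QBP+PBQ$, which is in general of first order in $\eps$. The defect \eqref{defect} is of second order.
\end{remark}

\section{Connections to unraveling of Lindblad equations}\label{lindblad}

Let $\mathcal L$ be a Lindblad generator on $\mathbb C^{n\times n}$. The SDE \eqref{sde} unravels it if $ax^\dagger+xa^\dagger+bb^\dagger=\mathcal L(xx^\dagger)$ for all $x$ and $t$. The commuting diagram of \cite[Theorem 5]{CL} was obtained after dropping trace preservation. It extends to the trace-preserving equation as follows, where $|\cdot|_1$ is the trace norm.

\begin{corollary}
Take any unraveling that satisfies \eqref{lip}, such as linear quantum state diffusion, and any solution of \eqref{sys} as in Theorem~\ref{err} with $\kappa=1$. Then $\rho$ solves the trace-preserving low-rank equation of Le Bris and Rouchon \cite{LR},
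\[
\dot\rho=\mathcal L(\rho)-Q\mathcal L(\rho)Q+\frac{\tr(Q\mathcal L(\rho))}{r}P .
\]
Moreover, $|e^{t\mathcal L}\rho(0)-\rho(t)|_1\le2\int_0^t\eps^2$.
\end{corollary}
\begin{proof}
The unraveling identity gives $F=\mathcal L(\rho)$, and so $QBQ=Q\mathcal L(\rho)Q$. The equation is now \eqref{defect}. The defect has trace norm $2\eps^2$, and $e^{t\mathcal L}$ is a contraction in trace norm on Hermitian matrices. Duhamel's formula gives the estimate.
\end{proof}

\section{Examples and sharpness}\label{examples}

In all three examples $\F=\mathbb R$, $N=1$, $T=1$ and $\delta=0$, and \eqref{lip} holds with $L=2$.

\subsection{Loss of invertibility in the original dynamics}\label{ex1}

Let $n=2$, $r=1$, $a=-e_1$, $b=e_2$ and $\hX_0=e_1$. For $\kappa=0$ the solution is $U=e_1$ and $Y_t=1-t$, so $C(1)=0$. The hypothesis of \cite[Theorem 1]{CL} thus fails. By Theorem~\ref{main}(ii), any $\kappa>0$ or $\delta>0$ prevents this.

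\subsection{The original dynamics has no bound of the form (\ref{bound})}\label{ex2}

Let $n=2$, $r=1$ and $\kappa=0$. Fix $\gamma\in(0,1/2]$ and take the constant noise $b=\gamma e_2$. For small $\sigma>0$, put
\[
m(t)=\sigma e^{t/\gamma^4},\qquad \theta=-\arcsin(m/\gamma^2),\qquad u=(\cos\theta,\sin\theta)^\top,\qquad u^\perp=(-\sin\theta,\cos\theta)^\top,
\]
and define
\[
Y_t=m(t)-\frac1\gamma\int_0^tm\ud W .
\]
Then $C=m^2+v$, where $v(t)=\gamma^{-2}\int_0^tm^2\le\gamma^2m(t)^2/2$. Choose the drift, independent of $x$, as
\[
a(t)=\dot m\,u+q\,u^\perp,\qquad q=\cos\theta+\dot\theta\,C/m .
\]
With $U=u$ we have $U^\top a=\dot m$, $U^\top b=-m/\gamma$ and $QBU=-m\cos\theta\,u^\perp$. It follows that $Q(\E[\hat aY]+BU)C^{-1}=\dot\theta u^\perp=\dot U$. Hence $(U,Y)$ solves \eqref{sys} on $[0,1]$.

Let $\sigma\to0$ with $\gamma$ fixed. Then $q\to1$, $a\to e_2$ and $\|\hX_t\|\to0$, uniformly in $t$. For small $\sigma$ the residuals satisfy
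\[
\eps^2=\gamma^2\cos^2\theta\le\gamma^2,\qquad \|R\|^2=q^2v/C\le\gamma^2 .
\]
The exact solution with $X_0=\hX_0$ has $\E X_1\to e_2$. Therefore $|\E X_1-\E\hX_1|\ge1/2$ for small $\sigma$.

Since $\gamma$ is arbitrary, the error of the original SDLR dynamics cannot be bounded by a function of its residuals that tends to zero with them and is independent of $C^{-1}$. This concerns residuals along the computed solution. It does not exclude bounds under stronger hypotheses that make the residuals small at all low-rank states.

\subsection{The exponent is sharp}\label{ex3}

Let $n=3$, $r=2$, $\kappa\in(0,1]$ and $0<h\le10^{-3}$. We construct a solution with $X_0=\hX_0$, $\|Y_0\|\le2$, $R=0$ and $\eta=h^6$, for which
\begin{equation}\label{lower}
|\E X_1-\E\hX_1|\ge\eta^{1/3}/72 .
\end{equation}
Thus the power of $\eta$ in \eqref{bound} cannot be raised, even for the error in the mean.

\emph{The reduced process.} Put $\lambda=\kappa h^6/2$. Let $\xi$ be an $\mathcal F_0$-measurable standard normal variable, and write $W'=(W^{(1)},W^{(2)})$. Define
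\begin{align*}
Y^{(1)}_t&=\xi+W_t+\sqrt\lambda\,W^{(1)}_t,\\
G_t&=h^3\cos(Y^{(1)}_t/h)+\sqrt\lambda\Bigl(W^{(2)}_t+h^2\int_0^t\sin(Y^{(1)}_s/h)\ud W^{(1)}_s\Bigr).
\end{align*}
By It\^o's formula,
\begin{equation}\label{dG}
\ud G=-\tfrac{(1+\lambda)h}{2}\cos(Y^{(1)}/h)\ud t-h^2\sin(Y^{(1)}/h)\ud W+\sqrt\lambda\ud W^{(2)} .
\end{equation}
The variable $Y^{(1)}_t/h$ is a centered Gaussian with variance $w\ge h^{-2}$. Hence $p(t):=\|\sin(Y^{(1)}_t/h)\|$ lies in $[1/2,1]$, and $\cos(Y^{(1)}_t/h)$ has variance $(1-e^{-w})^2/2\ge0.49$. As $W^{(2)}$ is independent of the other terms, $G_t$ has standard deviation at least $(0.7-h^2)h^3\ge h^3/2$. Also $\|G_t\|\le2h^3$. Consequently
\[
c(t,\theta):=\E(G_t+h^3\sin\theta)^2\in[h^6/4,\,9h^6]\qquad\text{for all }\theta .
\]
Let $\theta(t)$ solve $\dot\theta=h^5p(t)/c(t,\theta)$ with $\theta(0)=0$. Then
\[
\frac1{18h}\le\dot\theta\le\frac4h .
\]
Put $Y^{(2)}_t=G_t+h^3\sin\theta(t)$.

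\emph{The coefficients.} Let $u=\cos\theta\,e_2+\sin\theta\,e_3$ and $u^\perp=-\sin\theta\,e_2+\cos\theta\,e_3$, and let $U$ have columns $e_1$ and $u$. Define
\begin{align*}
a(t,x)&=\Bigl(h^3\dot\theta\cos\theta-\tfrac{(1+\lambda)h}{2}\cos(x_1/h)\Bigr)u,\\
b(t,x)&=e_1-\sin(x_1/h)\bigl(h^2u+h^3p^{-1}u^\perp\bigr).
\end{align*}
These satisfy \eqref{lip} with $L=2$. We have $Q\hat a=0$, so $R=0$. We also have $\eps^2=h^6$, so $\lambda=\kappa\eps^2/r$ and $\eta=h^6$. By \eqref{dG}, $Y=(Y^{(1)},Y^{(2)})$ satisfies the first equation of \eqref{sys}.

Reversing the signs of $\xi$, $W$ and $W^{(1)}$ changes the sign of $Y^{(1)}$ and preserves $Y^{(2)}$. So $C$ is diagonal, with second entry $c(t,\theta(t))$, and $\E\sin(Y^{(1)}/h)=0$. The columns of $QBU$ are therefore $0$ and $h^5p\,u^\perp$. Those of $QBUC^{-1}$ are $0$ and $\dot\theta u^\perp$, which is the second equation of \eqref{sys}.

\emph{The error.} The first coordinate of the exact solution is $\xi+W_t$. Hence
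\[
e_2^\top\E X_1=\E G_0+h^3\int_0^1\dot\theta\cos^2\theta\ud t-\frac{(1+\lambda)h}2\int_0^1e^{-(1+t)/(2h^2)}\cos\theta\ud t .
\]
The middle term equals $h^3\bigl(\theta(1)/2+\sin(2\theta(1))/4\bigr)$, which is at least $h^2/36-h^3/4$. The other two terms have modulus at most $2h^3$ and $h^3$. On the other hand, $|e_2^\top\E\hX_1|\le\|Y^{(2)}_1\|\le3h^3$. The difference of the means is thus at least $h^2/36-7h^3\ge h^2/72$, which proves \eqref{lower}.

\section{Conclusions and outlook}\label{outlook}

For Lipschitz SDEs, the optimal second-moment defect of the SDLR method is attained by a dynamics that exists globally whenever the initial Gram matrix is invertible. Returning the discarded noise to the subspace gives optimality under the trace constraint. It also gives an error bound, with a sharp exponent, that is insensitive to small eigenvalues.

Some questions remain. Exact unconstrained optimality is proved for $\kappa=0$ and the error bound for $\kappa>0$; we do not know whether one dynamics can have both. We have not proved uniqueness in Theorem~\ref{main}(iii), or that the powers of $r$ and $\kappa$ in \eqref{bound} are sharp. The bound is in terms of residuals and is not a comparison with the best rank-$r$ approximation. Discretization in time and in the number of samples is not treated here.

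\appendix
\section{Proof of Theorem~\ref{main}(iii)}\label{app}

Here constants may depend on all the data, but not on the index $k$. Enlarge $\mathcal F_0$ by an independent standard Gaussian vector $\xi\in\F^r$. Let $(U^k,Y^k)$ be the maximal solution starting from $(U_0,Y_0+\xi/k)$, whose Gram matrix is invertible. By \eqref{amb}, \eqref{mom} and Lemma~\ref{Zbound},
\begin{equation}\label{holder}
\|\hX^k_t-\hX^k_0\|\le K't^{1/3}
\end{equation}
on its interval of existence.

By dominated convergence, $\|b(t,\hX_0)-b(0,\hX_0)\|\to0$ as $t\downarrow0$. Together with \eqref{holder}, this shows that $\rho^k(t)+B^k(t)\to\rho(0)+B(0)$ as $t\downarrow0$ and $k\to\infty$ jointly. So there are $c>0$ and $t_1\in(0,\min(\tau_0,T)]$ with the following property: for large $k$ and all $t\le t_1$ in the interval of existence, the $(r+1)$-st largest eigenvalue of $\rho^k(t)+B^k(t)$ is at least $c$.

The projector $Q^k$ has rank $n-r$ and annihilates $\rho^k$. The min--max principle then gives
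\[
(\eps^k)^2=\tr\bigl(Q^k(\rho^k+B^k)\bigr)\ge c .
\]
By part (ii) these solutions are global. By Lemma~\ref{floor},
\[
C^k(t)\succeq\frac{\kappa ct}{4r}\,\Id\qquad(0<t\le t_1).
\]

The functions $U^k$ are therefore uniformly Lipschitz on each $[s,t_1]$ with $s>0$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $(0,t_1]$ to some $U$ with $U^\dagger U=\Id$. Since $\delta=0$, the coefficients of the equation for $Y$, including $\sqrt\lambda$, are Lipschitz in $(U,Y)$ on bounded sets, with no condition on $C$. Gr\"onwall's inequality gives
\[
\sup_{t\le t_1}\|Y^k_t-Y^l_t\|^2\le K'\Bigl(\|Y^k_0-Y^l_0\|^2+\int_0^{t_1}|U^k-U^l|^2\ud t\Bigr).
\]
Along the subsequence the right side tends to zero, by dominated convergence.

Let $Y$ be the limit. The lower bounds on $C^k$ and $\eps^k$, and the estimate \eqref{holder}, pass to the limit. So do both equations of \eqref{sys} in integral form. Thus $(U,Y)$ is a solution on $(0,t_1]$ with $\hX_t\to\hX_0$. The process $Y$ is the strong solution of \eqref{frozen} from $Y_0$, so it does not depend on $\xi$.

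Finally, $\lambda\ge\kappa c/r$ on $[t_1/2,t_1]$. Part (ii), applied from time $t_1/2$, extends the solution to $(0,T]$. \qed

\end{document}
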